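# Strong convergence and parameter thresholds for a Riemannian variant of the Fletcher–Reeves conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Summary**

Yao, Bai, and Zhao proposed a Riemannian variant of the Fletcher–Reeves (FR) method whose conjugate parameter is at most $q$ times the FR value. For $q<1$ and a restricted Armijo constant, they proved that a subsequence of the gradients tends to zero. We show that, for a $C^2$ cost with a compact level set, the search directions are gradient related without any restart or safeguard. Consequently, the gradients are square summable, $O(\epsilon^{-2})$ function evaluations give an $\epsilon$-stationary point, and the iterates converge when the cost is analytic. If the vector transport is compatible with the retraction, these conclusions extend to an explicit range of values $q\ge1$. With a sufficiently large damping parameter, they hold whenever $\rho q^2<1$, where $\rho$ is the backtracking factor. For Armijo constants below $1/2$, this threshold cannot be improved, and the exact threshold under the original Lipschitz assumptions is $q\le1$. The results apply to stochastic inverse eigenvalue problems with partial eigendata.

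**KEYWORDS**
Fletcher–Reeves method, gradient-related direction, inverse eigenvalue problem, Riemannian manifold, strong convergence

## 1 | INTRODUCTION

The stochastic inverse eigenvalue problem (IEP) with partial eigendata asks for a stochastic matrix having a few given eigenpairs. Yao et al.[1] wrote it in the form
$$\min\ h(Z)\quad\text{s.t.}\quad Z\in\mathcal M, \tag{1}$$
where $\mathcal M$ is a Riemannian manifold, and solved (1) by a damped FR method with backtracking. Their conjugate parameter comes from the Euclidean setting; on formulas of this kind, see Wei et al.[2] Their main theorem states that $\liminf_k\|g_k\|=0$, where $g_k:=\operatorname{grad}h(Z_k)$.

This is the usual conclusion for methods of FR type. Al-Baali[3] obtained it under the strong Wolfe conditions. Gilbert and Nocedal[4] extended it to $|\beta_k|\le\beta_k^{\rm FR}$ and showed that the right-hand side cannot be multiplied by an arbitrary constant larger than one. For Riemannian versions, see Ring and Wirth,[5] Sato and Iwai,[6] and Sato.[7]

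Much more follows if the directions $d_k$ are *gradient related*, that is, if
$$\langle g_k,d_k\rangle\le-\varsigma\|g_k\|^2,\qquad \|d_k\|\le W\|g_k\| \tag{2}$$
for constants $\varsigma,W>0$. The second inequality is the difficult one. An FR direction that is nearly orthogonal to the gradient tends to be followed by another such direction, as Powell[8] observed. Even for strongly convex costs and exact line searches, the bound of Das Gupta et al.[9] on $\|d_k\|/\|g_k\|$ is a recursive one. Recent $O(\epsilon^{-2})$ results for conjugate gradient and momentum methods impose conditions such as (2) by restarts or safeguards.[10–12] For Polak–Ribière–Polyak methods, a suitable line search can yield (2),[13] but there the parameter becomes small after a short step. The FR parameter does not have this property.

In this paper, we prove that the unmodified method of Yao et al.[1] satisfies (2) for $C^2$ costs with a compact level set. For compatible vector transports, the admissible parameters include a range in which $\beta_k$ may exceed $\beta_k^{\rm FR}$. The proof uses the fact that backtracking step sizes lie on a geometric grid. When $\|d_k\|/\|g_k\|$ is large, it can grow appreciably only at an almost exact line search, and the grid creates levels of this ratio that cannot be crossed. To our knowledge, neither the result nor this argument has appeared before.

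Throughout, $R$ is a retraction defined on the whole tangent bundle, and $\mathcal T$ is an associated vector transport.[14] The symbol $\odot$ denotes the Hadamard product.

Section 2 recalls the method. Section 3 contains the convergence theorems, and Section 4 shows to what extent their conditions are necessary. Section 5 treats the stochastic IEP, and Section 6 concludes.

## 2 | PRELIMINARIES

We study the following method, which is algorithm 2 of Yao et al.[1]

**Algorithm 1**

**Step 0.** Take $Z_0\in\mathcal M$, $\mu_2>\mu_1>0$, $\mu_3,\alpha,\delta_2>0$, and $\rho,\delta_1\in(0,1)$. Put $k:=0$.

**Step 1.** Stop if $g_k=0$. Put $d_0:=-g_0$. For $k\ge1$, put $y_k:=\mathcal T_{\alpha_{k-1}d_{k-1}}d_{k-1}$ and
$$d_k:=-g_k+\beta_ky_k,\qquad \beta_k:=\frac{\mu_1\|g_k\|^2}{\mu_2|\langle g_k,y_k\rangle|+\mu_3\|g_{k-1}\|^2}. \tag{3}$$

**Step 2.** Let $\alpha_k$ be the largest number in $\{\alpha\rho^j: j=0,1,\dots\}$ with
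$$h(R_{Z_k}(\alpha_kd_k))-h(Z_k)\le\delta_1\alpha_k\langle g_k,d_k\rangle-\delta_2\alpha_k^2\|d_k\|^2. \tag{4}$$

**Step 3.** Put $Z_{k+1}:=R_{Z_k}(\alpha_kd_k)$, increase $k$ by one, and return to Step 1.

We assume that $g_k\ne0$ for all $k$; otherwise, the estimates below hold until termination. Write
$$q:=\mu_1/\mu_3,\qquad \sigma:=\mu_1/\mu_2\in(0,1),\qquad \varsigma:=1-\sigma .$$
Fix a number $h^0\ge h(Z_0)$, and let $\Omega:=\{Z: h(Z)\le h^0\}$ and $H:=h^0-\inf_\Omega h$.

**Assumption 1.**

1. The function $h$ is differentiable and $H<\infty$.
2. There are $\kappa,\beta_L>0$ such that $\widehat h_Z:=h\circ R_Z$ satisfies $\|\operatorname{grad}\widehat h_Z(\xi)-\operatorname{grad}\widehat h_Z(0)\|\le\beta_L\|\xi\|$ for $Z\in\Omega$ and $\|\xi\|\le\kappa$.
3. One has $\|\mathcal T_\eta\xi\|\le\|\xi\|$ for all $\xi,\eta$ in the same tangent space.

Theorem 1 of Yao et al.[1] gives $\liminf_k\|g_k\|=0$ under Assumption 1, provided that $q<1$ and $\varsigma>2\delta_1/(1+\delta_1)$.

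We use the quantities
$$w_k:=\frac{\|d_k\|}{\|g_k\|},\qquad \pi_k:=-\frac{\langle g_k,d_k\rangle}{\|g_k\|^2},\qquad \ell_k:=\alpha_k\|d_k\|,\qquad X_k:=\alpha_kw_k^2,$$
and, for $k\ge1$,
$$b_k:=\frac{\langle g_k,y_k\rangle}{\|g_{k-1}\|^2},\qquad \gamma_k:=\Big(\frac{|b_k|}{\sigma}+\frac1q\Big)^{-1}\in(0,q].$$
Then $\beta_k=\gamma_k\|g_k\|^2/\|g_{k-1}\|^2$, so $\gamma_k$ is the ratio of $\beta_k$ to the FR parameter. From (3), we have $\pi_0=1$ and $\pi_k=1-\gamma_kb_k$. Hence,
$$|b_k|=\sigma\Big(\frac1{\gamma_k}-\frac1q\Big),\qquad |\pi_k-1|=\gamma_k|b_k|=\sigma\Big(1-\frac{\gamma_k}q\Big). \tag{5}$$
In particular, $\varsigma\le\pi_k<2$. Thus, the first inequality in (2) holds, Step 2 is well defined, and all iterates lie in $\Omega$. Summing (4) gives
$$\sum_{k\ge0}\big(\delta_1\varsigma\alpha_k\|g_k\|^2+\delta_2\ell_k^2\big)\le H. \tag{6}$$

## 3 | GLOBAL CONVERGENCE

### 3.1 | The Lipschitz case

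We first keep Assumption 1 and enlarge the parameter range. The argument refines that of Yao et al.[1] and follows Al-Baali[3] at $q=1$.

**Lemma 1.** *Under parts 1 and 2 of Assumption 1,*
$$\ell_k\ge\min\Big\{\rho\kappa,\ \frac{\nu\|g_k\|}{w_k}\Big\},\qquad \nu:=\min\Big\{\alpha\varsigma^2,\ \frac{\rho(1-\delta_1)\varsigma}{\beta_L+\delta_2}\Big\}.$$

*Proof.* If $\alpha_k=\alpha$, the claim follows from $w_k\ge\pi_k\ge\varsigma$. Otherwise, the step size $t=\alpha_k/\rho$ was rejected. If $\ell_k\le\rho\kappa$, the mean-value theorem gives
$$\widehat h_{Z_k}(td_k)-h(Z_k)\le-t\pi_k\|g_k\|^2+\beta_Lt^2\|d_k\|^2 .$$
The failure of (4) then implies $(\beta_L+\delta_2)tw_k^2>(1-\delta_1)\varsigma$. Since $\ell_k=\rho tw_k\|g_k\|$, the claim follows. □

**Theorem 1.** *Under Assumption 1, if $q\le1$, then $\liminf_k\|g_k\|=0$ for every $\delta_1\in(0,1)$. If $q<1$, an iterate with $\|g_k\|<\epsilon$ is reached after at most*
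$$\frac H{\delta_2}\max\Big\{\frac1{\rho^2\kappa^2},\ \frac{3}{\nu^2(1-q^2)\epsilon^2}\Big\}$$
*iterations.*

*Proof.* Let $\zeta_k:=\|d_k\|^2/\|g_k\|^4$. By (3), $\|d_k\|^2=\beta_k^2\|y_k\|^2+(2\pi_k-1)\|g_k\|^2$, so $\zeta_k\le q^2\zeta_{k-1}+3/\|g_k\|^2$. Suppose that $\|g_k\|\ge\epsilon$ for all $k<N$. Then $\zeta_k\le3\epsilon^{-2}\sum_{j=0}^kq^{2j}$ for these $k$. Lemma 1 and (6) give
$$\sum_{k<N}\min\{\rho^2\kappa^2,\ \nu^2/\zeta_k\}\le H/\delta_2 .$$
For $q\le1$, we have $\zeta_k\le3(k+1)/\epsilon^2$, and the divergence of the harmonic series bounds $N$. For $q<1$, we have $\zeta_k\le3/((1-q^2)\epsilon^2)$, which gives the stated bound. □

### 3.2 | The twice differentiable case

We now turn to the main result.

**Assumption 2.** The manifold $\mathcal M$ is finite dimensional, $R$ and $\mathcal T$ are smooth, $h$ is of class $C^2$, and $\Omega$ is compact.

This implies parts 1 and 2 of Assumption 1. Part 3 will not be needed. We call $\mathcal T$ *compatible* with $R$ if, for every $Z\in\Omega$,
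$$\|\mathcal T_\eta\eta-\mathrm DR_Z(\eta)[\eta]\|=o(\|\eta\|^2)\qquad(\eta\to0\text{ in }T_Z\mathcal M). \tag{7}$$
Examples are the differentiated retraction, parallel translation with the exponential map, and the transports used by Yao et al.[1] (see Section 5).

**Assumption 3.** Either $q<1$, or $q\ge1$, (7) holds, and
$$\rho q^2+\sigma(q-1)\Big(\rho(q+1)+\frac2q\Big)<1. \tag{8}$$

Condition (8) always holds at $q=1$ and on some interval to its right. If $\rho q^2<1$, it holds for all sufficiently large $\mu_2$. For the values $\rho=1/2$ and $\mu_2=1.2\mu_1$ used in the experiments of Yao et al.,[1] it holds for $1\le q\le1.14$.

Assumption 2 is in force for the rest of this section, and all constants are independent of $k$ and of $Z_0\in\Omega$. Let $S$ be the compact set of pairs $(Z,e)$ with $Z\in\Omega$ and $e\in T_Z\mathcal M$, $\|e\|=1$. For $(Z,e)\in S$, define
$$z(t):=R_Z(te),\qquad \varphi(t):=h(z(t)),\qquad \psi(t):=\langle\operatorname{grad}h(z(t)),\mathcal T_{te}e\rangle,\qquad \Lambda(Z,e):=\psi'(0).$$
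The functions $\varphi''$ and $\psi'$ are jointly continuous in $(Z,e,t)$, and $\psi(0)=\varphi'(0)$.

By (6), $\ell_k\le\bar\ell:=\sqrt{H/\delta_2}$. By compactness, there is $L>0$ such that, on $S\times[0,\bar\ell]$,
$$\|\dot z(t)\|\le L,\qquad \|\mathcal T_{te}e\|\le1+Lt,\qquad \|\operatorname{grad}h(z(t))\|\le\|\operatorname{grad}h(Z)\|+Lt .$$
Therefore, (3) gives
$$w_{k+1}\le1+(1+L\ell_k)\Big(1+\frac{L\ell_k}{\|g_k\|}\Big)\gamma_{k+1}w_k=1+(1+L\ell_k)\gamma_{k+1}(w_k+LX_k). \tag{9}$$

Let $e_k:=d_k/\|d_k\|$. With $\psi$ taken at $(Z_k,e_k)$, put $\lambda_k:=(\psi(\ell_k)-\psi(0))/\ell_k$. Since $\psi(\ell_k)=b_{k+1}\|g_k\|^2/\|d_k\|$ and $\psi(0)=-\pi_k\|g_k\|^2/\|d_k\|$, we obtain the identity
$$\lambda_kX_k=\pi_k+b_{k+1}. \tag{10}$$

The first step is to control the term $\gamma_{k+1}X_k$ in (9).

**Lemma 2.** *Let $K:=(2q+1)/\delta_2$. There are $\tau_0,M>0$ such that $\ell_k\le\tau_0$ implies*
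$$w_{k+1}\le(1+M\ell_k)\gamma_{k+1}w_k+M. \tag{11}$$
*If (7) holds, then $\ell_k\le\tau_0$ also implies*
$$\gamma_{k+1}X_k\le K. \tag{12}$$

*Proof.* We have $\varphi'(t)-\psi(t)=\langle\operatorname{grad}h(z(t)),\dot z(t)-\mathcal T_{te}e\rangle$, and the vector field $\dot z(t)-\mathcal T_{te}e$ vanishes at $t=0$. Let $\chi$ be the maximum over $S$ of the norm of its covariant derivative at $t=0$. Then
$$|\varphi''(0)-\psi'(0)|\le\chi\|\operatorname{grad}h(Z)\|,$$
and $\chi=0$ if (7) holds. Choose $\tau_0$ so that, uniformly on $S$, both $\varphi''$ and $\psi'$ vary by at most $\delta_2/4$ on $[0,\tau_0]$. Let $\ell_k\le\tau_0$.

Suppose first that $\chi\|g_k\|\le\delta_2/2$. By Taylor's theorem,
$$h(Z_{k+1})-h(Z_k)=-\alpha_k\pi_k\|g_k\|^2+\tfrac12\widetilde\lambda_k\ell_k^2,\qquad |\widetilde\lambda_k-\lambda_k|\le\delta_2 .$$
Dividing (4) by $\alpha_k\|g_k\|^2$, we find $(\widetilde\lambda_k+2\delta_2)X_k\le2\pi_k$, and hence $(\lambda_k+\delta_2)X_k\le2\pi_k$. By (10),
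$$\delta_2X_k\le\pi_k-b_{k+1}\le2+|b_{k+1}| .$$
Since $\gamma_{k+1}\le q$ and $\gamma_{k+1}|b_{k+1}|\le1$, this proves (12). The second form of (9) then gives (11).

Suppose next that $\chi\|g_k\|>\delta_2/2$, which is impossible under (7). Then $\ell_k/\|g_k\|\le2\chi\ell_k/\delta_2$, and the first form of (9) gives (11). □

We next construct the levels that cannot be crossed. For $q\ge1$, put
$$a:=1-2\sigma(1-1/q),\qquad A:=q^2+\sigma(q^2-1).$$
Then (8) is equivalent to $\rho A<a$. For $q<1$, put $a:=A:=1$. Under Assumption 3, we thus have $0<\rho A<a\le A$. Define
$$\bar\Lambda:=\max\{\Lambda,a/K\},\qquad V_k:=\bar\Lambda(Z_k,e_k)\,w_k^2,\qquad \mathcal B:=\{\alpha^{-1}\sqrt{aA/\rho}\;\rho^{-m}: m=0,1,\dots\}.$$
The function $\bar\Lambda$ is continuous on $S$ and lies between two positive constants. For $B\in\mathcal B$, the number $\alpha_kB$ equals $\sqrt{aA/\rho}$ times an integer power of $\rho$. Consequently,
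$$\alpha_kB\le\sqrt{\rho aA}<a\qquad\text{or}\qquad \alpha_kB\ge\sqrt{aA/\rho}>A. \tag{13}$$

**Lemma 3.** *Under Assumptions 2 and 3, there are $\tau,B^*>0$ with the following property. If $k\ge1$, $B\in\mathcal B$, $B\ge B^*$,*
$$\max\{\ell_{k-1},\ell_k\}\le\tau,\qquad\text{and}\qquad\max\{V_{k-1},V_k\}\le B,$$
*then $V_{k+1}\le B$.*

*Proof.* Suppose not. Then there is a sequence of runs starting in $\Omega$, each with an index $k\ge1$ and a level $B\in\mathcal B$, along which
$$\ell_{k-1}\to0,\qquad \ell_k\to0,\qquad B\to\infty,\qquad \max\{V_{k-1},V_k\}\le B<V_{k+1}.$$
All limits below are taken along this sequence, and we pass to subsequences without further mention.

Since $V_{k+1}\to\infty$, we have $w_{k+1}\to\infty$. Applying (11) twice gives $w_k\to\infty$ and $w_{k-1}\to\infty$. Let $(Z_{k-1},e_{k-1})\to(Z,e)\in S$. For $j\in\{k-1,k\}$, the vector $e_{j+1}+g_{j+1}/\|d_{j+1}\|$ is a positive multiple of $\mathcal T_{\ell_je_j}e_j$, and its second term has norm $1/w_{j+1}\to0$. Therefore, $(Z_k,e_k)$ and $(Z_{k+1},e_{k+1})$ also tend to $(Z,e)$.

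Let $\gamma_{k+1}\to\gamma$ and $\gamma_k\to\gamma'$. The continuity of $\bar\Lambda$ and (11) yield
$$\limsup V_{k+1}/V_k\le\gamma^2,\qquad \limsup V_k/V_{k-1}\le\gamma'^2 .$$
Since $1\le B/V_k<V_{k+1}/V_k$, we may assume that $B/V_k\to r\in[1,\gamma^2]$. Since $V_k/V_{k-1}\ge V_k/B$, we also have $\gamma'^2\ge1/r$. Thus,
$$1\le\gamma\le q,\qquad \gamma'\ge1/\gamma .$$
If $q<1$, this is already a contradiction.

Let $q\ge1$, so that (12) is available. By (5), the numbers $\pi_k+b_{k+1}$ are bounded. Their limit $x$ satisfies
$$|x-1|\le\sigma\Big(1-\frac{\gamma'}q\Big)+\sigma\Big(\frac1\gamma-\frac1q\Big)\le\sigma\Big(1-\frac1q\Big)\Big(1+\frac1\gamma\Big). \tag{14}$$
In particular, $x\ge a>0$. Moreover, $\lambda_k\to\Lambda(Z,e)$, and $\limsup X_k\le K$ by (12). Hence, (10) shows that $\Lambda(Z,e)\ge a/K$, that is, $\bar\Lambda(Z,e)=\Lambda(Z,e)$. Using (10) again, we get
$$\alpha_kB=(\pi_k+b_{k+1})\,\frac{\bar\Lambda(Z_k,e_k)}{\lambda_k}\,\frac B{V_k}\longrightarrow xr .$$
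By (14) and $1\le r\le\gamma^2\le q^2$,
$$a\le xr\le\gamma^2+\sigma(1-1/q)(\gamma^2+\gamma)\le q^2+\sigma(q^2-1)=A .$$
This contradicts (13). □

We can now prove the main theorem.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $\delta_1\in(0,1)$ be arbitrary.*

1. *There are $W,\underline\alpha>0$, independent of $Z_0\in\Omega$, such that*
$$\|d_k\|\le W\|g_k\|\quad\text{and}\quad\alpha_k\ge\underline\alpha\qquad\text{for all }k\ge0 .$$
2. *One has $\sum_k\|g_k\|^2\le H/(\delta_1\varsigma\underline\alpha)$. In particular, $\lim_k\|g_k\|=0$, every accumulation point is stationary, and $\|g_k\|<\epsilon$ is reached with $O(\epsilon^{-2})$ evaluations of $h$, its gradient, and $R$.*
3. *Suppose that, near an accumulation point $\overline Z$,*
$$|h(Z)-h(\overline Z)|^\theta\le c_0\|\operatorname{grad}h(Z)\| \tag{15}$$
*for some $c_0>0$ and $\theta\in[1/2,1)$. Then $Z_k\to\overline Z$. The convergence is R-linear if $\theta=1/2$, and $\operatorname{dist}(Z_k,\overline Z)=O(k^{-(1-\theta)/(2\theta-1)})$ otherwise.*

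By the Łojasiewicz inequality,[15] (15) holds for some such $c_0$ and $\theta$ whenever $h$ is real analytic on a real analytic manifold.

*Proof.* (1) By (9), $\ell_k\le\bar\ell$, and $X_k\le\alpha w_k^2$, there is a nondecreasing function $P$, independent of the run, with $V_{k+1}\le P(V_k)$. Let $B_k$ be the least element of $\mathcal B$ that is at least $\max\{B^*,V_0,\dots,V_k\}$. Since $w_0=1$, the number $B_0$ is bounded independently of $Z_0$.

By Lemma 3, $B_{k+1}=B_k$ unless $k=0$ or $\max\{\ell_{k-1},\ell_k\}>\tau$. By (6), there are at most $1+2H/(\delta_2\tau^2)$ such indices. At each of them, $B_{k+1}\le\rho^{-1}\max\{B_k,P(B_k)\}$. Thus, $B_k$, $V_k$, and $w_k$ are uniformly bounded, say $w_k\le W$. With $G:=\max_\Omega\|\operatorname{grad}h\|$, Lemma 1 gives
$$\alpha_k\ge\underline\alpha:=\min\{\rho\kappa/(WG),\ \nu/W^2\}.$$

(2) The bound on the sum follows from (6). Each line search uses at most $1+\log(\alpha/\underline\alpha)/\log(1/\rho)$ trials, which gives the evaluation count.

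(3) Given part 1, this is the standard argument of Absil et al.[16] and Attouch and Bolte.[17] The numbers $\Delta_k:=h(Z_k)-h(\overline Z)$ decrease strictly to zero, and (4) gives
$$\Delta_k-\Delta_{k+1}\ge\delta_1\varsigma\max\{\underline\alpha\|g_k\|^2,\ \ell_k\|g_k\|/W\}.$$
Also, $\operatorname{dist}(Z_k,Z_{k+1})\le L\ell_k$. Let $U$ be a ball around $\overline Z$ on which (15) holds. There is $c>0$ such that $Z_k\in U$ implies
$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}(\Delta_k-\Delta_{k+1})\ge c\operatorname{dist}(Z_k,Z_{k+1})$$
and $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2\theta}$.

Choose $k_0$ such that $\operatorname{dist}(Z_{k_0},\overline Z)+\Delta_{k_0}^{1-\theta}/c$ is less than the radius of $U$. By induction, all later iterates lie in $U$ and their path has finite length. Hence, $Z_k\to\overline Z$ and $\operatorname{dist}(Z_k,\overline Z)\le\Delta_k^{1-\theta}/c$ for $k\ge k_0$. If $\theta=1/2$, then $\Delta_{k+1}\le(1-c)\Delta_k$. If $\theta>1/2$, convexity gives $\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge(2\theta-1)c$. The rates follow. □

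## 4 | SHARPNESS OF THE PARAMETER CONDITIONS

In this section, $\mathcal M=\mathbb R^2$, $R_Z(\xi)=Z+\xi$, and $\mathcal T$ is the identity, so (7) holds.

**Theorem 3.** *Fix any parameters of Algorithm 1 with $\delta_1<1/2$.*

1. *If $q>1$, there are a coercive function $h$ with locally Lipschitz gradient and a point $Z_0$ such that $Z_k$ converges to a nonstationary point.*
2. *If $\rho q^2\ge1$, such a function can be chosen of class $C^2$.*

*Proof.* Put $\gamma:=q$ in case 1 and $\gamma:=\rho^{-1/2}$ in case 2, so that $1<\gamma\le q$. Let
$$b:=-\sigma(1/\gamma-1/q)\le0,\qquad \pi:=1-\gamma b,\qquad x:=\pi+b\in[1,\pi].$$
Then $(|b|/\sigma+1/q)^{-1}=\gamma$. In case 1, $b=0$ and $\pi=x=1$. We construct a run with $b_k=b$ for all $k\ge1$.

*Gradients and directions.* For a large number $D$, set $f_1:=0$, $D_1:=D$, and
$$f_{k+1}:=f_k+\frac x{D_k},\qquad N_k:=1+f_k^2,\qquad D_{k+1}:=\gamma D_k-\frac{f_{k+1}}{N_{k+1}},\qquad E_k:=f_kD_k+\pi .$$
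By induction, $0\le f_k/N_k\le1/2$, and $\gamma^{1-k}D_k$ decreases within $[D-\frac1{2(\gamma-1)},D]$. Hence, $f_k$ increases to a finite limit, and both $f_k$ and $E_k/D_k$ are $O(1/D)$. Here and below, such estimates are uniform in $k$.

Define $g_k:=(f_k,-1)$ and $d_k:=N_k(D_k,E_k)$ for $k\ge1$. Then
$$\|g_k\|^2=N_k,\qquad \langle g_k,d_k\rangle=-\pi N_k,\qquad \langle g_{k+1},d_k\rangle=bN_k .$$
Using $f_{k+1}D_k=E_k+b$, we find $E_{k+1}=\gamma E_k+1/N_{k+1}$. Therefore,
$$d_{k+1}=-g_{k+1}+\gamma(N_{k+1}/N_k)d_k,$$
which is (3). Moreover, $w_k^2=N_k(D_k^2+E_k^2)=D^2\gamma^{2(k-1)}(1+O(1/D))$.

*Step sizes.* In case 1, let $\alpha_k$ be the largest number $\alpha\rho^j$, $j\ge0$, for which $X_k=\alpha_kw_k^2$ satisfies $\delta_2X_k\le\frac12-\delta_1$. For large $D$, we have $\alpha_k<\alpha$, and so
$$\rho(\tfrac12-\delta_1)<\delta_2X_k\le\tfrac12-\delta_1. \tag{16}$$
In case 2, since $x\le\pi$ and $\delta_1<1/2$, we can choose $X>0$ with
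$$\rho(1-\delta_1)\pi<x/2+\delta_2X<(1-\delta_1)\pi. \tag{17}$$
Take $D^2:=X/(\alpha\rho^m)$ for a large integer $m$, and put $\alpha_k:=\alpha\rho^{m+k-1}$. Then $X_k=X(1+O(1/D))$.

Set $Z_1:=0$ and $Z_{k+1}:=Z_k+\alpha_kd_k$, and write $Z_k=(u_k,v_k)$. The lengths $\alpha_k\|d_k\|=X_k\sqrt{N_k}/w_k$ are summable, so $u_k$ and $v_k$ increase to finite limits $u_\infty$ and $v_\infty$. The slopes
$$s_k:=\frac{f_{k+1}-f_k}{u_{k+1}-u_k}=\frac{x}{\alpha_kN_kD_k^2}=\frac x{X_k}\Big(1+\frac{E_k^2}{D_k^2}\Big)$$
lie between two positive constants. In case 2, they equal $(x/X)(1+O(1/D))$. In that case, they also converge to some $s_\infty$, because $N_k$ and $\gamma^{1-k}D_k$ converge.

*The cost function.* Define $F$ by $F(0)=F'(0)=0$ and the following second derivative. In case 1, let $F''=s_k$ on $(u_k,u_{k+1})$ and $F''=1$ outside $[0,u_\infty]$. In case 2, let
$$F''\big(u_k+t(u_{k+1}-u_k)\big)=s_\infty+6t(1-t)(s_k-s_\infty),\qquad 0\le t\le1,$$
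and let $F''=s_\infty$ outside $[0,u_\infty)$. In case 2, $F''$ is then continuous and equals $(x/X)(1+O(1/D))$ everywhere. In both cases, $F$ is strongly convex, $F'$ is Lipschitz, and $F'(u_k)=f_k$. Thus, $h_1(u,v):=F(u)-v$ has gradient $g_k$ at $Z_k$.

For $h_1$, the step size $t\alpha_k$ passes the test (4) exactly when $\Psi_k(t)\le0$, where
$$\Psi_k(t):=\frac{h_1(Z_k+t\alpha_kd_k)-h_1(Z_k)}{\alpha_kN_k}+\delta_1\pi t+\delta_2X_kt^2 .$$
In case 1, the fraction is convex in $t$ and equals $-t+t^2/2$ on $[0,1]$. Its minimum is therefore $-1/2$, attained at $t=1$. By (16),
$$\Psi_k(1)\le0,\qquad \Psi_k(1/\rho)>-\tfrac12+\tfrac1{2\rho}>0 .$$
In case 2, the fraction has derivative $-\pi$ at $t=0$ and second derivative $xF''/s_k=x(1+O(1/D))$. Hence, on $[0,1/\rho]$,
$$\Psi_k(t)=t\big[(x/2+\delta_2X)t-(1-\delta_1)\pi\big]+O(1/D).$$
By (17), $\Psi_k(1)<0<\Psi_k(1/\rho)$ for large $m$. In both cases, $\Psi_k$ is convex with $\Psi_k(0)=0$, so it is positive on $[1/\rho,\infty)$. Backtracking thus selects $\alpha_k$.

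*The first iteration.* Put $p:=d_1+g_1=(D,\pi-1)$, $d_0:=\gamma p/\|p\|^2$, and $Z_0:=-\alpha d_0$. The point $Z_0$ lies in the half-plane $u<0$. Define
$$h(u,v):=h_1(u,v)+\max\{v-v_\infty,0\}^3+h_2(u,v),$$
where $h_2$ is smooth with compact support in that half-plane. Choose its gradient and value at $Z_0$ so that $\nabla h(Z_0)=-d_0$ and the step size $\alpha$ passes (4) at $k=0$. The next iterate is then $Z_1=0$. Furthermore,
$$b_1=\frac{\langle g_1,d_0\rangle}{\|d_0\|^2}=\frac{1-\pi}\gamma=b,\qquad \beta_1d_0=\frac{\gamma d_0}{\|d_0\|^2}=p,$$
so (3) produces the prescribed $d_1$.

All later trial points lie in $u\ge0$, where $h\ge h_1$. At $Z_k$, $k\ge1$, the values and gradients of $h$ and $h_1$ agree. Therefore, Algorithm 1 applied to $h$ generates the constructed sequence. The function $h$ is coercive, has the stated regularity, and satisfies $\partial h/\partial v=-1$ at $(u_\infty,v_\infty)$. □

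The function in case 1 satisfies Assumption 1, and the one in case 2 satisfies Assumption 2. Combining Theorems 1–3 gives the following thresholds.

**Corollary 1.** *Fix $\mu_1,\mu_3,\alpha,\rho,\delta_2$, and $\delta_1<1/2$.*

1. *For each $\mu_2>\mu_1$, one has $\liminf_k\|g_k\|=0$ on all problems satisfying Assumption 1 if and only if $q\le1$.*
2. *There exists $\mu_2>\mu_1$ such that $\lim_k\|g_k\|=0$ on all problems satisfying Assumption 2 and (7) if and only if $\rho q^2<1$.*

## 5 | STOCHASTIC IEPS WITH PARTIAL EIGENDATA

As in Yao et al.,[1] write the eigenpair conditions as $CQ_1=Y$ with given real matrices $Q_1$ and $Y$. Let $\widehat C$ contain the prescribed nonnegative entries, if any, and zeros elsewhere. Assume that each row sum $c_i$ of $\widehat C$ is less than one and that each row has a free entry. The cost is
$$h(Z)=\tfrac12\|(\widehat C+Z\odot Z)Q_1-Y\|_F^2 .$$
Here, $Z$ vanishes at the prescribed positions, and its $i$th row has norm $\sqrt{1-c_i}$. Thus, $\mathcal M$ is a product of spheres with the Frobenius metric. The retraction rescales the rows of $Z+\eta$, and $\mathcal T$ is the orthogonal projection onto the new tangent space. The column stochastic case is the same with columns in place of rows.

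**Corollary 2.** *Suppose that $q\le1$, or that $q>1$ and (8) holds. From every starting point, the iterates of Algorithm 1 converge to a single stationary point $\overline Z$, and all conclusions of Theorem 2 hold for some $\theta\in[1/2,1)$. If no free entry of $\overline Z$ is zero, the convergence is R-linear and $\overline Z$ is a global minimizer. In that case, $\overline C:=\widehat C+\overline Z\odot\overline Z$ solves the inverse problem whenever it has a solution.*

*Proof.* The manifold is compact and analytic, and $h$ is a polynomial. On one spherical factor, differentiation gives (compare example 3.2 of Sato[7])
$$\mathrm DR_z(\eta)[\eta]=\frac{\|z\|}{\|z+\eta\|}\,\mathcal T_\eta\eta .$$
Since $\eta\perp z$, the scalar factor is $1+O(\|\eta\|^2)$, and (7) follows. Hence, Theorem 2 applies.

Suppose that no free entry of $\overline Z$ vanishes. Near $\overline Z$, the map $Z\mapsto\widehat C+Z\odot Z$ is a diffeomorphism onto an open subset of the affine space of matrices with unit row sums and the prescribed entries. On this space, $\frac12\|CQ_1-Y\|_F^2$ is a convex quadratic that is stationary at $\overline C$. It is therefore minimal at $\overline C$ and satisfies (15) there with $\theta=1/2$. This inequality is preserved by the diffeomorphism, up to its constant. Since the affine space contains all admissible stochastic matrices, the remaining claims follow. □

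## 6 | CONCLUDING REMARKS

For $C^2$ costs with a compact level set, the method of Yao et al.[1] generates gradient-related directions throughout the range $q<1$. With a compatible transport, it also does so in the range (8). This replaces subsequential convergence of the gradients by square summability and, for analytic costs, by convergence of the iterates with a rate.

Three limitations remain. The constant $W$ is obtained by compactness and is not explicit. For fixed $\mu_2$ and $\delta_1<1/2$, our results do not decide convergence for $C^2$ costs between the range (8) and the value $q=\rho^{-1/2}$, although this gap closes as $\mu_2\to\infty$. Finally, the analysis concerns the fixed initial trial step of Algorithm 1 and does not cover the adaptive initial guess also tested by Yao et al.[1]
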